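# Half of the Compression Is Lost: Worst-Case Quantum Kolmogorov Complexity Relative to a Black-Box Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller's strongly universal quantum Turing machine and Schumacher's source code both store a state from a known $d$-dimensional subspace of $n$ qubits in $\log d$ qubits. We show that this is impossible if the subspace is known through a black box or through copies of its maximally mixed state. For every machine and every error $\delta\le 1-1/d$, some state in some such subspace needs a program of $\frac12(n+\log d)-O_\delta(1)$ qubits. The program may depend arbitrarily on the state and the subspace, and time and queries are unlimited. One exactly halting machine attains this bound for all subspaces.

We also determine the one-shot cost of quantum source coding when sender and receiver share no randomness or entanglement and may disagree about the source by an arbitrarily small amount. In the worst case over all $n$-qubit states with the spectrum of $\tau^{\otimes n}$, for a mixed qubit state $\tau$, the optimal rate is $\frac12(1+S(\tau))$, with a strong converse.

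The lower bounds come from a Chern class on a flag manifold. The matching codes are a version of the alpha-bit codes of Hayden and Penington.

## I. Introduction

An element of a known set of size $d$ is determined by its position in the set, and hence by $\log d$ bits. (Logarithms are binary.) Source coding and many upper bounds on Kolmogorov complexity come down to this observation [1]. How the set is known is irrelevant: a list, a membership test and a supply of random samples all serve the purpose.

The quantum counterpart says that a vector in a known $d$-dimensional subspace fits into $\log d$ qubits. It underlies Schumacher's coding theorem [2] and the basic upper bounds on the quantum Kolmogorov complexity of Berthiaume, van Dam and Laplante [3]. It is also a main step in Müller's proof that this complexity is machine independent [4].

In this paper we show that, in the quantum case, it matters how the subspace is known. If a machine has only physical access to it, then in the worst case half of the expected saving of $n-\log d$ qubits is lost.

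### A. Halting Spaces and Standard Compression

Müller observed that the $n$-qubit inputs on which a quantum Turing machine (QTM) halts at a given time form a subspace, and that different times give orthogonal subspaces. He splits a halting input into two parts. A classical code word names its halting space $V$. A quantum part of $\lceil\log\dim V\rceil$ qubits holds its coordinates in a *standard basis* of $V$. Together they have length $n+1$.

The standard basis is obtained by projecting the computational basis onto $V$ and orthonormalizing. It depends discontinuously on $V$, while the universal machine only approximates $V$. In [4] this is resolved by a reference approximation with rational entries, which the programmer and the machine compute from the same digital description by the same deterministic algorithm.

### B. Physical Knowledge of a Subspace

Suppose instead that the machine holds a device which tests membership in $V$. By tomography it can learn $V$ to any accuracy. However, its estimate is random, and the programmer cannot predict it. Is there a better compression scheme which tolerates this?

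The same question arises in source coding whenever the receiver's description of the source differs slightly from the sender's. Classically, this is the problem of compression with uncertain priors [5]. For a universe of size $2^n$ and priors that agree within a constant factor, Haramaty and Sudan [6] give deterministic codes of expected length $O(H+\log n)$, where $H$ is the entropy. We shall see that quantum sources of bounded entropy can require $n/2-O(1)$ qubits.

### C. Alpha-Bits and Topological Arguments

The length $\frac12(n+\log d)$ is known from a different problem. Building on quantum identification [7], [8], Hayden and Penington [9] studied encoders which are *not told* the subspace. They showed that, asymptotically, this many qubits allow a receiver to decode any $d$-dimensional subspace of his choice, and that the rate is optimal. Our upper bound is a one-shot version of their code.

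Their converse does not apply to a sender who knows $V$. In their model such a sender needs only $\log d$ qubits. Our main contribution is a converse for this informed sender: once the decoder depends continuously on $V$, the sender's knowledge of $V$, and even of the state itself, saves only a bounded number of qubits in the worst case at fixed error.

Gavorová, Seidel and Touati [10] used the continuity of oracle circuits to exclude algorithms with any number of queries, and we use the same principle. Topological lower bounds also occur in tomography [11]. Equivariant maps on products of spheres are a standard tool; see [12].

### D. Main Theorems

Throughout, $N=2^n$. We write $QC^\delta_M(\psi|V)$ for the length of the shortest qubit program that makes $M$, with black-box access to $V\subset\mathbb C^N$, output $\psi$ within trace distance less than $\delta$. The numbers $n$, $d=\dim V$ and $\delta$ are given for free. Formal definitions are in Section II.

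**Theorem I.1 (Complexity Relative to a Subspace).** *Let $\delta\in(0,1)$ be rational and $1/(1-\delta)\le d\le N$.*

*(i) For every black-box machine $M$ there are a $d$-dimensional subspace $V$ and a unit vector $\psi\in V$ with*
$$QC_M^\delta(\psi|V)\ \ge\ \frac{n+\log d}{2}-\frac32\log\frac1{1-\delta}-5 .$$

*(ii) There is a single black-box machine $\mathfrak B$ such that for all $n,d,\delta,V$ and all unit vectors $\psi\in V$,*
$$QC_{\mathfrak B}^\delta(\psi|V)\ \le\ \frac{n+\log d}{2}+14\log\frac1\delta+O(1).$$

Thus a single qubit, placed in a subspace that the machine can examine without limit, may need a program of about $n/2$ qubits. The restriction on $d$ is necessary for (i), since the maximally mixed state on $V$ needs no program and has distance $1-1/d$ from every $\psi\in V$. Part (i) does not depend on the halting convention. The machine $\mathfrak B$ obeys the exact halting condition of [4].

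For source coding, fix a spectrum $p=(p_1\ge\dots\ge p_N)$ and put $w_p(x)=\sum_{i\le x}p_i$. An *$\eta$-robust code* must work for every state with this spectrum, whenever the receiver's description is within trace distance $\eta$ of the sender's. The parties share no randomness or entanglement.

**Theorem I.2 (Robust Source Coding).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1)$ and $C=C_0\varepsilon^{-7}$. For messages of $c$ bits and $q$ qubits, put*
$$d_*=\min\{2^q,\ 2^{c+2q-n}\}.$$

*(i) For every $\eta>0$, every $\eta$-robust code for $p$ has fidelity at most $w_p\big(C(1+d_*)\big)+\varepsilon$.*

*(ii) Some $(\varepsilon/4)$-robust code for $p$ has fidelity at least $w_p(d_*/C)-\varepsilon$.*

With perfect agreement on the source, the same message carries a subspace of dimension $2^q$. The additional constraint in $d_*$ does not weaken as $\eta\to0$.

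**Corollary I.3 (Robust Compression Rate).** *Let $p$ be the spectrum of $\tau^{\otimes n}$, where $\tau$ is a qubit state of entropy $S>0$. Consider messages of $\lfloor Rn\rfloor$ qubits. If $R<\frac12(1+S)$, the fidelity of $\eta_n$-robust codes for $p$ tends to $0$, for any $\eta_n>0$. If $R>\frac12(1+S)$ and $\eta_n\to0$, it can be made to tend to $1$.*

Here the source ranges over all states with the given spectrum. If it is promised to be a tensor power, universal compression attains the rate $S$ [13].

**Corollary I.4 (Cost of the Classical Part).** *Suppose a black box measures an orthogonal decomposition $\mathbb C^N=V_1\oplus\dots\oplus V_{2^c}$ into spaces of equal dimension, where $1\le c<n$. Fix a prefix code $u_1,\dots,u_{2^c}$ and $\delta\le\frac12$. Suppose that, for every such box, a machine can reconstruct every $\psi\in V_j$ with error less than $\delta$ from $u_j$ followed by a qubit string. Then some of these inputs must have length at least $n+c/2-7$. Length $n+c/2+O_\delta(1)$ is attainable.*

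So the decomposition of [4], which costs one extra qubit for a digitally described machine, can cost $n/2-O(1)$ extra qubits for a black box.

### E. Ideas of Proof

The case $d=2$ shows the mechanism. Fix a unit vector $e$, and let $V=\operatorname{span}(e,v)$ for a unit vector $v\perp e$. A machine running for a bounded time pulls each output operator $A$ back to an operator $\Lambda_V(A)$ on the $m$-dimensional program space. The map
$$v\longmapsto \Lambda_V(|v\rangle\langle e|)$$
is continuous. It is also odd, because $v$ and $-v$ give the same subspace. If $m^2\le N-2$, the Borsuk–Ulam theorem gives it a zero. For that $v$, no program creates coherence between $e$ and $v$, so no output has overlap above $\frac12$ with $(e+v)/\sqrt2$.

The general case needs three more steps.

- To gain the factor $d$, we replace $v$ by a matrix with about $Nd$ entries. Its column space is discontinuous where the rank drops. We therefore let a complete flag vary independently, and impose further equations that place the columns in the flag.
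- To lower the overlap from $\frac12$ to about $1/L$, we use $L$ matrices with independent phases and remove all coherences between them.
- To treat every spectrum, we arrange that a single flag is bad in many dimensions simultaneously. A source is a mixture of flat sources along its flag of eigenvectors, so convexity applies.

## II. Mathematical Framework and Formalism

### A. Channels and Fidelity

We write $\|A\|_1$, $\|A\|_2$ and $\|A\|$ for the trace, Frobenius and operator norms, and put $\|A\|_{\rm Tr}=\frac12\|A\|_1$. For a channel $\mathcal T$ on $\mathbb C^N$ with Kraus operators $K_e$, let
$$f(\rho,\mathcal T)=\Big(\sum_e|\operatorname{Tr}K_e\rho|^2\Big)^{1/2}.$$
If $\Phi$ purifies the state $\rho$, then $f^2=\langle\Phi|(\mathcal T\otimes{\rm id})(|\Phi\rangle\langle\Phi|)|\Phi\rangle$ is the entanglement fidelity [14].

The quantity $f^2$ is affine in $\mathcal T$. As a function of a Hermitian matrix $\rho$, $f$ is a seminorm bounded by $\|\rho\|_1$.

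The observables of $c$ bits and $q$ qubits form a block diagonal matrix algebra of complex dimension $D=2^{c+2q}$.

### B. Black-Box Machines

As in [4], a program of length at most $\ell$ is a density operator on $\bigoplus_{i\le\ell}(\mathbb C^2)^{\otimes i}$.

**Definition II.1 (Complexity Relative to a Subspace).** A *black-box machine* is a QTM [15] with auxiliary classical input $(n,d,\delta)$ and a query operation. A query applies
$$P_V\otimes\sigma_x+(\mathbf 1-P_V)\otimes\mathbf 1$$
to $n+1$ designated qubits, where $P_V$ projects onto $V$. The output $M^V(\sigma,\delta)$ is defined if the machine halts at one definite time with certainty. We put
$$QC_M^\delta(\psi|V)=\min\big\{\ell(\sigma):\ \|M^V(\sigma,\delta)-|\psi\rangle\langle\psi|\|_{\rm Tr}<\delta\big\}.$$
The *approximation-scheme complexity* $QC_M(\psi|V)$ requires one program to work for every rational $\delta\in(0,1)$.

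All results on these complexities also hold if a query instead supplies a fresh copy of $P_V/d$.

The lower bound uses only the following property. Fix $\ell$ and observe the halting state after each step. The probability that the machine halts within $t$ steps, with an $n$-qubit output that passes a test $0\le A\le\mathbf 1$, has the form
$$\operatorname{Tr}\big(\sigma\Lambda_V^t(A)\big).\tag{1}$$
Here $\Lambda^t_V$ is linear and positive, $\Lambda^t_V(\mathbf 1)\le\mathbf 1$, and $\Lambda^t_V(A)$ is nondecreasing in $t$. The entries of $\Lambda_V^t$ are polynomials in those of $P_V$, so $\Lambda^t_V$ is continuous in $V$. For an exactly halting program, the observations do not disturb the computation.

### C. Robust Codes and Flags

**Definition II.2 (Robust Code).** Let $\mathcal O_p$ be the set of states on $\mathbb C^N$ with spectrum $p$. An *$\eta$-robust code for $p$* assigns to each $\rho\in\mathcal O_p$ an encoding channel $\mathcal E_\rho$ into the message system and a decoding channel $\mathcal D_\rho$ back to $\mathbb C^N$. Its *fidelity* is
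$$\inf\big\{f(\rho,\mathcal D_{\rho'}\circ\mathcal E_\rho):\ \rho,\rho'\in\mathcal O_p,\ \|\rho-\rho'\|_{\rm Tr}\le\eta\big\}.$$
No continuity or computability is assumed for either assignment.

Let ${\rm Fl}$ be the compact complex manifold of flags $F=(F_1\subset\dots\subset F_N=\mathbb C^N)$ with $\dim F_i=i$.

**Definition II.3 (Decoder Family).** A *decoder family of size $D$* is a continuous assignment $F\mapsto\Lambda_F$ on ${\rm Fl}$. Each $\Lambda_F$ is a positive linear map from the $N\times N$ matrices into a fixed matrix $*$-algebra of dimension $D$, with $\Lambda_F(\mathbf 1)\le\mathbf 1$.

## III. The Optimal Length of a Robust Description

### A. Flags on Which a Decoder Loses Coherence

The next theorem finds a nearly orthonormal system, adapted to a flag and divided into $L$ classes, such that no message can steer the output into a chosen class.

**Theorem III.1 (Loss of Coherence).** *Let $\Lambda$ be a decoder family of size $D$. Let $L\ge2$, $r\ge1$ and $s\ge0$ be integers such that $k=rL\le N$ and*
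$$\binom L2D<(s+1)(N-k+s+1).\tag{2}$$
*Then there are a flag $F$ and vectors $y_{a,j}\in F_{jL}$, for $1\le a\le L$ and $1\le j\le r$, such that the operators $B_a=\sum_j|y_{a,j}\rangle\langle y_{a,j}|$ satisfy*
$$\sum_aB_a\le\mathbf 1,\qquad \Lambda_F(B_a)\le\frac1L\mathbf 1\quad\text{for all }a,\tag{3}$$
*and*
$$\sum_a\sum_{j\le h}\|y_{a,j}\|^2\ge hL-s\qquad\text{for all }h\le r.\tag{4}$$

**Proof.** *Step 1: matrices of almost full rank.* Put $K_l=(L-l)D+1$ for $1\le l\le L$. Let $\Sigma$ be the product of the unit spheres of the spaces $\mathbb C^{K_l}$. Its quotient by the $L$ phases is
$$G=\prod_l\mathbb{CP}^{K_l-1},\qquad \dim_{\mathbb C}G=\binom L2D.$$

Apply Lemma A.1 to the rank-$k$ bundle on $G$ with fibres $\bigoplus_l x_l\otimes\mathbb C^r$, taking $a=N$ and $u=s+1$. By (2), there is a linear map
$$T:\bigoplus_l\mathbb C^{K_l}\otimes\mathbb C^r\to\mathbb C^N$$
whose kernel meets each fibre in dimension at most $s$.

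For $x\in\Sigma$, let $X(x)$ be the $N\times k$ matrix whose column $(j-1)L+l$ is $T(x_l\otimes e_j)$. We say that this column has *type* $l$. The matrix $X_{\le i}$ formed by the first $i$ columns has rank at least $i-s$. By compactness there is $\kappa>0$ such that $X_{\le i}^*X_{\le i}$ has at least $i-s$ eigenvalues that are $\ge\kappa$, for all $x$ and $i$.

*Step 2: continuous orthonormalization.* Fix $\nu>0$. Let $R(x)$ be the upper triangular matrix with positive diagonal such that $R^*R=X^*X+\nu\mathbf 1$. Put $Z=XR^{-1}$, with columns $z_1,\dots,z_k$. Then $Z$ is continuous in $x$, and $\|Z\|\le1$. Since $R$ is triangular,
$$\sum_{i'\le i}\|z_{i'}\|^2=\operatorname{Tr}\Big[X_{\le i}^*X_{\le i}\big(X_{\le i}^*X_{\le i}+\nu\mathbf 1\big)^{-1}\Big]\ge(i-s)\frac\kappa{\kappa+\nu}.\tag{5}$$

Multiplying each $x_l$ by a phase $u_l$ replaces $X$ by $XU$ for a diagonal unitary $U$. It replaces $R$ by $U^*RU$, and hence $Z$ by $ZU$. Thus the matrix $Z_l$ formed by the columns of $Z$ of type $l$ is multiplied by $u_l$.

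*Step 3: a section that must vanish.* We claim that some pair $(F,x)$ satisfies
$$z_i\in F_i\quad(i\le k),\qquad \Lambda_F(Z_lZ_{l'}^*)=0\quad(l<l').\tag{6}$$

Let $Q_i$ be the bundle on ${\rm Fl}$ with fibre $\mathbb C^N/F_i$. Let $H_l$ be the hyperplane line bundle of the $l$-th factor of $G$, and let $l(i)$ be the type of column $i$. By the phase rule of Step 2, the collection
$$(z_i\bmod F_i)_{i\le k},\qquad(e_i\bmod F_i)_{k<i\le N},\qquad\big(\Lambda_F(Z_lZ_{l'}^*)\big)_{l<l'}$$
is a continuous section over ${\rm Fl}\times G$ of the bundle
$$\bigoplus_{i\le k}\big(Q_i\otimes H_{l(i)}\big)\ \oplus\ \bigoplus_{i>k}Q_i\ \oplus\ \bigoplus_{l<l'}\big(H_l\otimes H_{l'}^{-1}\big)^{\oplus D}.\tag{7}$$
The top Chern class is multiplicative under direct sums, and it is zero for a bundle with a nowhere vanishing section [16]. It suffices to show that the top Chern class of (7) is nonzero.

With $t_l=c_1(H_l)$, the cohomology ring of $G$ is $\mathbb Z[t_1,\dots,t_L]/(t_1^{K_1},\dots,t_L^{K_L})$. The last summand in (7) contributes
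$$\prod_{l<l'}(t_l-t_{l'})^D=\prod_l t_l^{(L-l)D}.$$
Indeed, the right side is the lexicographically leading term of the left side, and it is the only nonzero monomial of this degree.

This class generates the top cohomology of $G$ and annihilates every $t_l$. We may therefore put $t_l=0$ in the remaining factors. They become the top Chern class of $\bigoplus_{i\le N}Q_i$, a bundle whose rank is $\dim_{\mathbb C}{\rm Fl}$.

The section $(e_i\bmod F_i)_{i\le N}$ of this bundle vanishes only at the standard flag. Near that flag, $F_i$ is spanned by the first $i$ columns of a lower triangular matrix with unit diagonal. Its entries $\alpha_{ji}$, $j>i$, are local coordinates. The vectors $e_j$, $j>i$, give a frame of $Q_i$, and
$$e_i\equiv-\sum_{j>i}\alpha_{ji}e_j\pmod{F_i}.$$
The zero thus has index one, so the top Chern class evaluates to $1$ on ${\rm Fl}$. Consequently the top Chern class of (7) evaluates to $1$ on ${\rm Fl}\times G$. This proves (6).

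*Step 4: Fourier transform.* Let $\nu\to0$ and take a limit point of the resulting pairs $(F,Z)$, which lie in a compact set. The limit satisfies (6), $\|Z\|\le1$, and (5) with right side $i-s$. Positive maps preserve adjoints, so $\Lambda_F(Z_lZ_{l'}^*)=0$ for all $l\ne l'$.

With $\zeta=e^{2\pi\mathrm i/L}$, define
$$y_{a,j}=L^{-1/2}\sum_l\zeta^{al}z_{(j-1)L+l}\in F_{jL}.$$
Unitarity of the Fourier transform gives (4) and $\sum_aB_a=ZZ^*\le\mathbf 1$. Finally,
$$\Lambda_F(B_a)=\frac1L\sum_{l,l'}\zeta^{a(l-l')}\Lambda_F(Z_lZ_{l'}^*)=\frac1L\Lambda_F(ZZ^*)\le\frac1L\mathbf 1.\qquad\Box$$

### B. Proof of the Lower Bounds

**Proposition III.2 (A State Without a Program).** *Let $0<\beta<1$ and $1/\beta\le d\le N$. Let $\Lambda^1,\Lambda^2,\dots$ be decoder families into one algebra of dimension*
$$D\le(\beta/6)^3Nd,$$
*with $\Lambda_F^t(A)$ nondecreasing in $t$ for $A\ge0$. Then there are a flag $F$ and a unit vector $\psi\in F_d$ such that $\Lambda^t_F(|\psi\rangle\langle\psi|)\le\beta\mathbf 1$ for all $t$.*

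**Proof.** The pairs $(F,\psi)$ that satisfy the inequality for a given $t$ form a compact set, and these sets decrease with $t$. It therefore suffices to treat one family $\Lambda$.

Suppose Theorem III.1 applies with $s<k\le d$. By (4), some $y=y_{a,j}$ has $\|y\|^2\ge1-s/k$. Then $\psi=y/\|y\|$ lies in $F_d$, and (3) gives
$$\Lambda_F(|\psi\rangle\langle\psi|)\le\frac{1}{L(1-s/k)}\mathbf 1.\tag{8}$$
It remains to choose parameters. Put $L_0=\lceil2/\beta\rceil\le3/\beta$, so that $D\le Nd/(2L_0)^3$.

If $d\ge2L_0$, take $L=L_0$, $k=L\lfloor d/(2L)\rfloor$ and $s=\lfloor k/2\rfloor$. Then $d/4<k\le d/2$. The right side of (2) exceeds $Nd/16$, and the left side does not. The bound in (8) is at most $2/L_0\le\beta$.

If $d<2L_0$, take $L=k=d$ and $s=0$. Now $1\le D<N/d^2$, so $N>2d$ and
$$\binom d2D<N/2<N-d+1.$$
Thus (2) holds, and the bound in (8) is $1/d\le\beta$. $\Box$

**Proof of Theorem I.1(i).** Put $\beta=1-\delta$ and
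$$\ell+1=\Big\lfloor\frac{n+\log d}2-\frac32\log\frac6\beta\Big\rfloor .$$
This number exceeds the claimed bound, because $\frac32\log6+1<5$. We may assume $\ell\ge0$.

Programs of length at most $\ell$ have an operator algebra of dimension less than $4^{\ell+1}\le(\beta/6)^3Nd$. Apply Proposition III.2 to the maps (1), with $V=F_d$. For the resulting $V$ and $\psi$, every such program has probability at most $1-\delta$ of ever halting with an output that passes the test $|\psi\rangle\langle\psi|$. An output at trace distance less than $\delta$ from $\psi$ would pass with larger probability. Hence $QC_M^\delta(\psi|V)\ge\ell+1$. $\Box$

**Proof of Theorem I.2(i).** Consider an $\eta$-robust code of fidelity $f_0$. Cover $\mathcal O_p$ by finitely many open $\eta$-balls with centres $\rho_i\in\mathcal O_p$, and choose a subordinate partition of unity $(\varphi_i)$. The decoder
$$\widetilde{\mathcal D}_\rho=\sum_i\varphi_i(\rho)\mathcal D_{\rho_i}$$
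is continuous in $\rho$. Since $f^2$ is affine in the channel, $f(\rho,\widetilde{\mathcal D}_\rho\circ\mathcal E_\rho)\ge f_0$ for every $\rho$.

For a flag $F$, let $P_j$ project onto $F_j$. With $p_{N+1}=0$, put
$$\lambda_j=j(p_j-p_{j+1}),\qquad\rho_F=\sum_j\lambda_j\frac{P_j}j\in\mathcal O_p,\qquad\mathcal T_F=\widetilde{\mathcal D}_{\rho_F}\circ\mathcal E_{\rho_F}.$$
The $\lambda_j$ form a probability distribution, and $\sum_{j\le b}\lambda_j\le w_p(b)$ for every $b$. Take $b=200\varepsilon^{-6}(1+d_*)$. Since $f$ is a seminorm, the bound $f_0\le w_p(b)+\varepsilon$ follows once we find a flag with
$$f(P_j/j,\mathcal T_F)\le\varepsilon\qquad\text{for all }b<j\le N.\tag{9}$$

We may assume $b<N$. If $d_*=2^q$, every flag satisfies (9) by Lemma A.2. Otherwise $d_*=D/N$, where $D=2^{c+2q}$. Put
$$L=\lceil4/\varepsilon^2\rceil,\qquad k=L\lfloor N/(2L)\rfloor,\qquad s=\lfloor L^2D/N\rfloor.$$
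As $L\le5/\varepsilon^2$ and $N>b\ge2L$, we have $N/4<k\le N/2$, and (2) holds. Apply Theorem III.1 to the adjoints $\Lambda_F=\widetilde{\mathcal D}_{\rho_F}^{\,*}$. We verify (9) for the flag it supplies.

For $j>k$, Lemma A.2 gives $f\le4\sqrt D/N$. This is at most $\varepsilon$, since $b<N$ implies $D<\varepsilon^6N^2/200$.

Now let $b<j\le k$ and $h=\lfloor j/L\rfloor$. Choose an orthonormal basis $(v_i)$ of $F_j$ and set
$$\Phi=j^{-1/2}\sum_i v_i\otimes\bar v_i,\qquad B_a'=\sum_{i\le h}|y_{a,i}\rangle\langle y_{a,i}|,\qquad\Theta=\sum_aB_a\otimes\overline{B'_a}.$$
Then $0\le\Theta\le\mathbf 1$, and each $B'_a$ is supported in $F_j$. Using $x^2\ge2x-1$ and (4),
$$\langle\Phi|\Theta|\Phi\rangle=\frac1j\sum_a\operatorname{Tr}B_aB'_a\ge\frac1j\sum_a\sum_{i\le h}\|y_{a,i}\|^4\ge\frac{hL-2s}j\ge1-\frac{L+2s}j.$$

On the other hand, (3) gives $\mathcal T_F^*(B_a)\le\mathbf 1/L$. The output state $\omega=(\mathcal T_F\otimes{\rm id})(|\Phi\rangle\langle\Phi|)$ therefore satisfies $\operatorname{Tr}\omega\Theta\le1/L$. It follows that
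$$f(P_j/j,\mathcal T_F)=\|\sqrt\omega\,\Phi\|\le\|\sqrt\omega\,\Theta\|_2+\|(\mathbf 1-\Theta)\Phi\|\le\frac1{\sqrt L}+\sqrt{\frac{L+2s}j}.$$
Both terms are at most $\varepsilon/2$, because $4(L+2s)/\varepsilon^2\le b$. This proves (9), and hence the claim for any $C_0\ge200$. $\Box$

### C. Compression and Decompression

The following code applies a random isometry and discards part of its output, as in [7], [9]. We include a proof because we need constant overhead and no shared randomness. Minimax arguments for worst-case recovery go back at least to [17].

**Proposition III.3 (One Encoder for All Subspaces).** *There is an absolute constant $C_2$ with the following property. Let $0<\varepsilon<1$, $C=C_2\varepsilon^{-7}$, $1\le d\le N$, and*
$$m\ge Cd,\qquad Ym^2\ge CNd.$$
*Then there is a channel $\mathcal N$ from $\mathbb C^N$ to a classical register with $Y$ values and a quantum register of dimension $m$ such that every $d$-dimensional $V$ has a decoder $\mathcal D_V$, with outputs supported in $V$, satisfying*
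$$f(\rho,\mathcal D_V\circ\mathcal N)\ge1-\varepsilon\qquad\text{for all states }\rho\text{ on }V.$$

**Proof.** Put $\gamma=\varepsilon/3$, $\theta=\gamma^{3/2}/4$ and $E=\lfloor\theta^2m/d\rfloor$. For large enough $C_2$ we have $E\ge1$ and $YEm\ge\theta^2CN/2$, and Lemma A.3 applies. Take its matrices $T_{y,e}$, $T_y$ and $\widehat T$.

Let $W:\mathbb C^N\to\mathbb C^Y\otimes\mathbb C^E\otimes\mathbb C^m$ be the isometry in the polar decomposition of $\widehat T$, with blocks $W_{y,e}$. Then $\|W-\widehat T\|\le\gamma$. The encoder applies $W$, measures $y$, and discards $\mathbb C^E$.

Let $\rho$ be a state on $V$ and put $A=\bigoplus_yT_y(\rho\otimes\mathbf 1_E)$. For $x>0$, let $k(x)$ count the eigenvalues of $\rho$ above $x$. Restrict $A$ to the corresponding eigenvectors and apply Lemma A.3(b). This shows that at least $(1-\gamma)k(x)EY$ singular values of $A$ exceed $(1-\gamma)x$. Since $\int_0^\infty k(x)\,dx=1$, integration gives
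$$\|A\|_1\ge(1-\gamma)^2EY.$$

The trace norm of $A$ is the maximum of $\sum_y\operatorname{Re}\operatorname{Tr}S_yT_y(\rho\otimes\mathbf 1)$ over tuples of contractions $S_y:\mathbb C^m\to V\otimes\mathbb C^E$. This expression is real bilinear on a product of compact convex sets. By the minimax theorem, one tuple satisfies
$$\frac1{EY}\sum_y\operatorname{Re}\operatorname{Tr}S_yT_y(\rho\otimes\mathbf 1)\ge(1-\gamma)^2\tag{10}$$
for all states $\rho$ on $V$.

On receiving $(y,\sigma)$, the decoder outputs $\operatorname{Tr}_E S_y\sigma S_y^*$ and assigns the missing probability to $P_V/d$.

Write $S_{y,e}=(\mathbf 1\otimes\langle e|)S_y$, and let $\widehat S$ be the row of blocks $(EY)^{-1/2}S_{y,e}$. It is a contraction, because each $S_{y,e}$ is one. The products $S_{y,e}W_{y,e}$ are among the Kraus operators of $\mathcal D_V\circ\mathcal N$. The Cauchy–Schwarz inequality and (10) now give
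$$f(\rho,\mathcal D_V\circ\mathcal N)\ge\operatorname{Re}\operatorname{Tr}\widehat SW\rho\ge\operatorname{Re}\operatorname{Tr}\widehat S\widehat T\rho-\gamma\ge1-3\gamma.\qquad\Box$$

### D. Proof of the Upper Bounds and the Corollaries

**Proof of Theorem I.2(ii).** Take $C_0=\max\{200,2^7C_2\}$ and $d=\min\{N,\lfloor d_*/C\rfloor\}$. There is nothing to prove if $d=0$.

Otherwise apply Proposition III.3 with $m=2^q$, $Y=2^c$ and error $\varepsilon/2$. The sender always uses $\mathcal N$. A receiver with description $\rho'$ uses $\mathcal D_V$, where $V$ is spanned by $d$ leading eigenvectors of $\rho'$.

All Kraus operators of $\mathcal T=\mathcal D_V\circ\mathcal N$ have range in $V$. Hence
$$f(\rho',\mathcal T)=f(P_V\rho'P_V,\mathcal T)\ge w_p(d)-\varepsilon/2.$$
Replacing $\rho'$ by $\rho$ changes $f$ by at most $\|\rho-\rho'\|_1\le\varepsilon/2$. $\Box$

**Proof of Theorem I.1(ii).** Apply Proposition III.3 with $\varepsilon=\delta^2/128$, $Y=1$ and $m=2^q$, where
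$$q=\big\lceil\tfrac12(n+\log d)+\log(C_2\varepsilon^{-7})\big\rceil$$
and $C_2$ is taken to be an integer. Every pure state in $V$ is then recovered within trace distance $\sqrt{2\varepsilon}=\delta/8$.

For fixed parameters, the required properties of encoder and decoder are first-order statements about real numbers. That theory is decidable, and every nonempty set definable in it with algebraic parameters contains an algebraic point [18]. So a deterministic algorithm finds a suitable $\mathcal N$ with algebraic entries. It also finds a decoder for each member of a finite $(\delta/32)$-net of algebraic rank-$d$ projectors.

The program for $\psi$ is $\mathcal N(|\psi\rangle\langle\psi|)$. The machine performs tomography with a number of queries depending only on $(n,d,\delta)$. With probability at least $1-\delta/8$, it obtains a net element $P'$ with $\|P'-P_V\|\le\delta/8$. It then applies the decoder of $P'$ to the program.

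If tomography succeeds, the range of $P'$ contains a pure state within trace distance $\delta/8$ of $\psi$. By contractivity and the triangle inequality, the output is then within $3\delta/8$ of $\psi$. The overall error is at most $\delta/2$.

With measurements deferred, this procedure is a fixed oracle circuit computed from $(n,d,\delta)$. A QTM can apply a given unitary to any accuracy, in a time independent of the state it acts on [15]; this is also how decompression is implemented in [4]. We implement the circuit within $\delta/4$. The machine then halts exactly, at a time independent of $V$ and $\psi$, with error less than $\delta$. $\Box$

**Proof of Corollary I.3.** By the law of large numbers, $w_p(2^{nx})$ tends to $0$ for $x<S$ and to $1$ for $x>S$. The exponential growth rate of $d_*$ is $\min\{R,2R-1\}$. It is below $S$ in the first case and above $S$ in the second. As $S>0$, the additive $1$ in Theorem I.2(i) is harmless. Apply that theorem for fixed $\varepsilon$, let $n\to\infty$, and then let $\varepsilon\to0$. $\Box$

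**Proof of Corollary I.4.** By the Kraft inequality, some word $u_j$ has length at least $c$. Put $d=2^{n-c}$. Associate to a flag $F$ the box with $V_j=F_d$ whose other spaces are $F_{id}\ominus F_{(i-1)d}$, for $2\le i\le 2^c$, in a fixed order.

With the prefix $u_j$ fixed, the machine defines decoder families as in (1). The proof of Theorem I.1(i) applies unchanged, since Proposition III.2 allows dependence on the whole flag. Some quantum part therefore has length at least $\frac12(n+\log d)-7=n-c/2-7$.

For the upper bound, write $j$ in $c$ bits and use $\mathfrak B$ for $V_j$. $\Box$

The universal machine of [4] uses one program for all accuracies. This remains possible here, at a cost that is still $n/2+O(1)$ for bounded $d$.

**Proposition III.4 (Approximation Schemes).** *There is a black-box machine $M$ such that for every $V$ and every unit vector $\psi\in V$,*
$$QC_M(\psi|V)\le\lceil n/2\rceil+\lceil\log d\rceil+1.$$

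**Proof.** Put $E=2^{\lceil n/2\rceil}$ and $m=2^{\lceil\log d\rceil+1}E$. The Grassmannian of $d$-dimensional subspaces has dimension $d(N-d)<E(m-dE+E)$. Lemma A.1 gives a map $T:\mathbb C^N\otimes\mathbb C^E\to\mathbb C^m$ whose restriction $T_V$ to any $V\otimes\mathbb C^E$ has kernel of dimension less than $E$.

By compactness there is $\nu>0$ such that every $T_V^*T_V$ has fewer than $E$ eigenvalues below $\nu$. Define the contraction
$$S_V=g(T_V^*T_V)\,T_V^*,\qquad g(x)=\max\{x,\nu\}^{-1/2},$$
and form a decoder from it as in Proposition III.3. This decoder is continuous and semialgebraic in $P_V$.

The space $\psi\otimes\mathbb C^E$ contains a unit vector $u$ orthogonal to all eigenvectors with eigenvalue below $\nu$. Then $S_VS_V^*u=u$. Hence $S_V^*u$ is a unit vector that is decoded exactly to $\psi$. We use it as the program.

The decision procedure [18] finds algebraic $T$ and $\nu$ from $(n,d)$ alone. It also finds a modulus of continuity for the decoder. Given $\delta$, the machine performs sufficiently accurate tomography and proceeds as in the proof of Theorem I.1(ii). $\Box$

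## IV. Summary and Perspectives

A subspace of dimension $d\le N/2$ has on the order of $Nd$ parameters. We have shown that a message which robustly carries a state from it needs an operator algebra of about that dimension, even though the receiver already knows the subspace to any accuracy. The digital reference space in Müller's construction therefore has a real function: no decompression depending continuously on the halting space can replace it.

The lower bounds concern the worst case, and the hard subspace depends on the machine or code. They do not affect the invariance theorem of [4], where machines are described digitally. Shared randomness can be included in Theorem I.2(i) by adding the number of shared bits to $c$, since the sender could generate and transmit them. Thus, for large $d$ and fixed fidelity, robustly sending a flat source of rank $d$ in $\log d+O(1)$ qubits requires $n-\log d-O(1)$ shared random bits.

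Two questions remain open here. For $d\ge2$, Theorem I.1 and Proposition III.4 place the worst-case approximation-scheme complexity between $\frac12(n+\log d)$ and $\frac n2+\log d$, up to constants, and we have not determined it for growing $d$. We also do not know whether the length in Theorem I.1 can be attained by an explicit, efficiently implementable encoder.

## Appendix

**Lemma A.1 (Avoiding Large Kernels).** *Let $G$ be a complex projective variety, and let $(W_x)_{x\in G}$ be an algebraic subbundle of rank $b$ of $G\times\mathbb C^M$. Let $a\ge b$, $u\ge1$ and $\dim G<u(a-b+u)$. Then some linear map $T:\mathbb C^M\to\mathbb C^a$ satisfies $\dim(\ker T\cap W_x)<u$ for all $x$.*

**Proof.** We may assume $u\le b$. The $a\times b$ matrices with kernel of dimension at least $u$ form a variety of codimension $u(a-b+u)$ [19]. For fixed $x$, restriction to $W_x$ maps the space of all $T$ linearly onto the $a\times b$ matrices. The variety of bad pairs $(T,x)$ therefore has dimension at most
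$$aM+\dim G-u(a-b+u)<aM.$$
Its projection cannot contain every $T$. $\Box$

**Lemma A.2 (Flat Sources).** *Suppose $\mathcal T$ factors through $c$ bits and $q$ qubits, and $P$ is a projector of rank $j$. Then*
$$f(P/j,\mathcal T)^2\le\min\{2^q/j,\ 2^{c+2q}/j^2\}.$$

**Proof.** The Kraus operators can be chosen of rank at most $2^q$. Hence
$$\sum_e|\operatorname{Tr}K_eP|^2\le2^q\sum_e\|K_eP\|_2^2=2^qj.$$
The left side is also the trace of the linear map $A\mapsto P\mathcal T(A)P$ on operators supported in the range of $P$. That map has rank at most $2^{c+2q}$. It contracts the trace norm, so its eigenvalues have modulus at most one. $\Box$

**Lemma A.3 (Gaussian Blocks).** *There is an absolute constant $C_1$ with the following property. Let $0<\gamma\le\frac13$, $\theta=\gamma^{3/2}/4$, $d\le N$, and*
$$dE\le\theta^2m,\qquad YEm\ge C_1\theta^{-2}\ln(3/\theta)\,N.$$
*Then there are $m\times N$ matrices $T_{y,e}$, for $y\le Y$ and $e\le E$, such that:*

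*(a) The column $\widehat T$ of blocks $(YE)^{-1/2}T_{y,e}$ has all its singular values in $[1-\gamma,1+\gamma]$.*

*(b) Define $T_y(v\otimes|e\rangle)=T_{y,e}v$. For every $k\le d$ and every isometry $J:\mathbb C^k\to\mathbb C^N$, at least $(1-\gamma)kEY$ singular values of $\bigoplus_yT_y(J\otimes\mathbf 1_E)$ are $\ge1-\gamma$.*

**Proof.** Choose independent centred complex Gaussian entries of variance $1/m$. The matrix $\widehat T$ has $YEm$ rows and entries of variance $1/(YEm)$. Such a matrix satisfies (a) with probability at least $\frac34$ once the number of rows exceeds an absolute constant times $\gamma^{-2}N$ [20].

Let $h(J)$ be the Frobenius distance from the tuple $(T_y(J\otimes\mathbf 1))_y$ to the set of tuples of isometries. Then $h(J)^2=\sum_i(\sigma_i-1)^2$, summed over all $kEY$ singular values.

For fixed $J$, the tuple consists of independent Gaussian $m\times kE$ matrices. Since $(\sigma-1)^2\le(\sigma^2-1)^2$,
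$$\mathbb E\,h(J)^2\le Y(kE)^2/m\le\theta^2kEY.$$
The function $h(J)$ is $1$-Lipschitz in the entries of the tuple. Gaussian concentration [20] gives $\Pr[h>\mathbb Eh+x]\le e^{-mx^2}$, and therefore
$$\Pr\big[h(J)>2\theta\sqrt{kEY}\big]\le e^{-\theta^2kYEm}.$$

The isometries $J$ have a Frobenius $\theta\sqrt k$-net of size at most $(3/\theta)^{2Nk}$. For large enough $C_1$, a union bound over these nets and all $k$ shows that, with probability at least $\frac34$, every net point has $h\le2\theta\sqrt{kEY}$. Fix an outcome for which this and (a) both hold.

If $J'$ is a net point nearest to $J$, then
$$|h(J)-h(J')|\le\sqrt{YE}\,\|\widehat T(J-J')\|_2\le2\theta\sqrt{kEY}.$$
Thus $h(J)^2\le\gamma^3kEY$ for every $J$. At most $\gamma kEY$ singular values can therefore lie below $1-\gamma$. $\Box$
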